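# A Three-Outcome Dichotomy for Nash Equilibria and Robust Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

When each player of a zero-sum Markov game guards against its own worst-case model, the game stops being zero-sum. We determine when its equilibria remain tractable, by classifying games according to the payoff vectors they may contain. For every set of allowed payoff pairs, computing a two-player Nash equilibrium is either polynomial-time or PPAD-complete. It is hard exactly when the set contains three non-collinear outcomes, none of which dominates both others. Any such three outcomes simulate every bimatrix game with only a constant loss in accuracy. The same criterion decides three-player games, and with more players only two-team zero-sum games remain. For player-specific $\phi$-divergence ambiguity, every ball other than contamination causes PPAD-hardness, however small it is. This holds with one decision stage, no intermediate reward, and transitions that are deterministic or fair coins. In these games, under the exponential time hypothesis for PPAD, no polynomial-time algorithm improves by more than an absolute constant factor on the worst-case guarantee obtained by ignoring the ambiguity.

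## 1 Introduction

A zero-sum Markov game can be made robust in two ways. In the shared-payoff model of Zhou and Wei [1], Nature sides with the minimizer, so every stage is a matrix game solved by a linear program. In the player-specific model, which is standard in robust multi-agent learning [2, 3, 4], each player uses its own worst case. Zhou and Wei observe that the saddle-point recursion is then lost, and they leave this model open.

One might hope that minimax tractability survives. In a one-stage game that is either won or lost, the two robust players still rank the joint actions in opposite orders. Three things prevent existing hardness results from deciding the matter. First, their reductions choose payoffs or ambiguity sets freely, whereas here all payoff pairs lie on one fixed decreasing curve. Second, that curve can be arbitrarily close to a line, on which the problem is easy. Third, chance moves cannot be used to fill the convex hull of the curve, because chance is what the players distrust.

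This paper shows that the players can be made to supply the missing randomness themselves, in every approximate equilibrium. Three outcomes are enough. The argument uses nothing specific to robustness, so it classifies all sets of outcomes.

The contributions are:

- **Universality.** Any three non-collinear outcomes with no unanimous best one simulate all bimatrix games, with a constant loss in accuracy (Theorem 1).
- **A dichotomy.** Such a triple is the only source of hardness for two or three players (Theorem 2). Among two-player classes defined by their allowed payoffs, the tractable ones contain only rescaled zero-sum games and games with an entry that is best for both players, unless PPAD is easy.
- **A classification of player-specific ambiguity.** We identify all tractable pairs of divergence balls (Theorem 3). In the other cases we determine the attainable one-stage accuracy for small balls up to an absolute constant, and give an unconditional lower bound for online learning (Theorem 4).

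### 1.1 Related Work

**Robust Markov games.** Learning algorithms for the player-specific model typically call an equilibrium oracle [3, 4]. Wang [5] studies when their dependence on the joint action space can be avoided. The closest result is by McMahan, Artiglio and Xie [6], who prove PPAD-hardness for robust zero-sum games with uncertainty sets chosen by the reduction, and identify a tractable decomposable family. Their idea adapts readily to divergence balls if rewards and transition probabilities can be chosen freely. Theorem 3 needs neither freedom. Its tractable cases are elementary instances of strategic equivalence [7].

**Complexity of restricted games.** Nash equilibrium is PPAD-complete [8, 9], and constant accuracy conditionally requires quasi-polynomial time [10]. For payoffs in $\{0,1\}^2$, hardness is known for exact equilibria [11] and at inverse-polynomial accuracy [12]. That is one case of Theorem 2, and to our knowledge the constant-accuracy bound is new even there. Games in which the players rank all *mixed* profiles oppositely are rescaled zero-sum games [13]. Theorem 2 shows that opposite rankings of *pure* profiles give no such benefit. The form of the classification follows Schaefer [14].

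**Techniques.** Adding private seeds modulo $m$ is the jointly controlled lottery of Aumann, Maschler and Stearns [15]. Summing the players' gains so that transfers cancel is familiar from zero-sum polymatrix games [16]. Auxiliary zero-sum games that enforce uniform play appear in [8, 10, 17]. Here the auxiliary game must be paid for with the three given outcomes, and it must enforce enough uniformity conditionally on the action played.

| Work | Restriction on payoffs | Accuracy | Full classification |
|---|---|---|---|
| [9] | none | inverse polynomial | no |
| [10] | none | constant | no |
| [11, 12] | $\{0,1\}^2$ | exact, inverse polynomial | no |
| [6] | zero-sum, with designed uncertainty | as for general games | no |
| **This paper** | **any outcome set; any divergence balls** | **inverse polynomial and constant** | **yes** |

*Table 1: Hardness results for two-player games.*

## 2 Preliminaries

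### 2.1 Robust Values with Player-Specific Ambiguity

A nominal game has horizon $H$, finite stagewise state and action sets, transitions $P_h^0$, rewards $r_h\in[0,1]$, and a terminal payoff $z\in\{0,1\}$. Player $i$ surrounds each nominal law $P$ with the ball
$$\mathcal U_i(P)=\{Q: D_{\phi_i}(Q\|P)\le\sigma_i\}.$$
Here $\phi_i:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous with $\phi_i(1)=0$. Mass outside the support of $P$ is charged at rate $\lim_{t\to\infty}\phi_i(t)/t$. All results also hold if such mass is forbidden. The *contamination set* of level $\rho$ is the ball $\{Q:Q\ge(1-\rho)P\}$. Level $0$ means no ambiguity.

For Markov policies $(\pi,\nu)$, set $\underline V_{H+1}=\overline V_{H+1}=z$ and
$$\underline V_h(s)=\mathbb E_{a,b}\Big[r_h+\min_{Q\in\mathcal U_1(P_h^0(\cdot|s,a,b))}\mathbb E_Q\underline V_{h+1}\Big],\qquad
\overline V_h(s)=\mathbb E_{a,b}\Big[r_h+\max_{Q\in\mathcal U_2(P_h^0(\cdot|s,a,b))}\mathbb E_Q\overline V_{h+1}\Big].$$
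Player 1 maximizes $\underline V_1(s_1)$, and player 2 maximizes $1-\overline V_1(s_1)$.

A *one-stage contest* has $H=1$, no reward, and two terminal states, with $z=1$ and $z=0$. It is described by the nominal probability $p(a,b)$ that player 1 wins. It is a *coin game* if $p(a,b)\in\{0,\frac12,1\}$. Put
$$\lambda_i(p)=\min\{q:\mathrm{Ber}(q)\in\mathcal U_i(\mathrm{Ber}(p))\}.$$
The payoffs of a contest are then $\big(\lambda_1(p),\lambda_2(1-p)\big)$.

### 2.2 Outcome Sets and the Equilibrium Gap

A $k$-player game $G$ assigns an *outcome* $g(a)\in\mathbb R^k$ to each joint action. The gap of a profile $x$ of independent mixed strategies is
$$\operatorname{gap}_G(x)=\sum_i\Big[\max_{a_i}g_i(a_i,x_{-i})-g_i(x)\Big].$$
An $\varepsilon$-equilibrium is a profile with gap at most $\varepsilon$. The same definition applies to Markov games. In computational problems, $1/\varepsilon$ is given in unary.

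For a bounded set $\Omega\subset\mathbb Q^k$, the problem $\mathrm{NASH}(\Omega)$ asks for an $\varepsilon$-equilibrium of a game whose outcomes are promised to lie in $\Omega$.

An outcome $u$ *dominates* $v$ if $u\ge v$ coordinatewise. Two outcomes *conflict* if neither dominates the other.

**Definition.** A *competitive triangle* is a set of three non-collinear outcomes, none of which dominates both others.

## 3 Method

Each construction enlarges a game $G$ to a game $G'$ whose actions have extra components. A profile $x'$ of $G'$ is decoded by taking its marginal $x$ on the original actions.

### 3.1 Shared Lotteries

Suppose every outcome of $G$ is written as an average, $g(a)=\frac1m\sum_{j\in\mathbb Z_m}o(a,j)$. In the *lottery lift*, player $i$ chooses $a_i$ and a seed $r_i\in\mathbb Z_m$. The outcome is $o(a,r_1+\dots+r_k)$.

In general this creates spurious equilibria, since the players can agree on seeds that they all like. It creates none if the outcomes within each lottery have equal welfare under one positive weighting of the players. Two conflicting outcomes always admit such a weighting.

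### 3.2 Filling a Triangle

Suppose $u$ conflicts with both $v$ and $w$. One lift supplies the segment $[u,v]$, and a second supplies $[u,w]$. A third supplies parallel chords between these segments. The chords sweep out a two-dimensional region, into which any bimatrix game can be scaled.

### 3.3 Side Bets

This fails when $u$ and $v$ both dominate $w$, because everyone wants to avoid $w$. Choose two players who strictly disagree about $u$ and $v$. Rescale their payoffs so that
$$u=(1,-1),\qquad v=(-1,1),\qquad w=(-\alpha,-\beta),\qquad \alpha,\beta\ge1. \tag{1}$$
Put $\Lambda=\alpha+\beta$ and fix an integer $M\ge16\Lambda(16\Lambda+2)$. We simulate the diluted outcome $w/M$, which does conflict with $u/2$.

Let $G$ have outcomes in $\{u/2,v/2,w/M\}$. Write its payoff matrices as
$$\big(F-\alpha W/M,\ -F-\beta W/M\big),$$
where $W_{ab}\in\{0,1\}$ marks the entries $w/M$. On those entries $F_{ab}=0$, and elsewhere $F_{ab}=\pm\frac12$.

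Let $\mathcal T$ consist of the following functions of $b$: the constants $0,\pm1$, the rows of $W$, and their negatives. A row action of the *betting lift* is a triple $(a,r,T)$, with a seed $r\in[M]$ and tests $T=(T_1,\dots,T_M)\in\mathcal T^M$. Against a column with action $b$ and seed $c$, its bet pays
$$B=\mathbf 1\{c\ne r\}\Big(T_c(b)-\frac1{M-1}\sum_{l\ne r}T_l(b)\Big). \tag{2}$$
Column actions $(b,c,T')$ and their bets $B'$ are defined symmetrically, using the columns of $W$.

The outcome is $w$ if $r=c$ and $W_{ab}=1$. Otherwise it is $(t,-t)$, where
$$t=F_{ab}+(B-B')/8\in[-1,1].$$
Each seed has its own test, so a player can profit from biases at all seeds at once. The benefit of avoiding $w$ is only an average over seeds.

## 4 Theory

### 4.1 Assumptions and Cited Results

**Assumption 1 (Computable constants).** The coordinates of a fixed triangle, and the numbers $\lambda_i(\frac12)$ and $\lambda_i(1)$, can be approximated within $\delta$ in time $\mathrm{poly}(1/\delta)$.

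**Assumption 2 (Non-vacuous ambiguity).** $\lambda_i(1)>0$ for both players.

Both hold for KL and $\chi^2$ balls of rational radius, and for total variation balls of rational radius below $1$. Define the *risk premiums*
$$\kappa_i=\frac12-\frac{\lambda_i(1/2)}{\lambda_i(1)},\qquad \kappa=\kappa_1+\kappa_2.$$

We use four published results. Payoffs lie in $[0,1]$, and $\varepsilon_0>0$ is an absolute constant.

- **(R1)** Finding an $\varepsilon$-equilibrium with a fixed number of players is in PPAD [8]. Finding a $1/n$-equilibrium of an $n\times n$ game is PPAD-hard [9].
- **(R2)** Under the exponential time hypothesis (ETH) for PPAD, finding an $\varepsilon_0$-equilibrium of an $n\times n$ game takes time $n^{\log^{1-o(1)}n}$ [10].
- **(R3)** If each player holds its own $n\times n$ payoff matrix, finding an $\varepsilon_0$-equilibrium takes $n^{2-o(1)}$ bits of randomized communication [18].
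- **(R4)** If a team with a common payoff faces one opponent with the opposite payoff, an $\varepsilon$-equilibrium can be found in time polynomial in the size of the game and $1/\varepsilon$ [19].

### 4.2 Main Results

**Theorem 1 (Three outcomes are universal).** *Fix a competitive triangle in $\mathbb R^k$ satisfying Assumption 1. There is a constant $C$ with the following property. Given an $n\times n$ game $G$ with payoffs in $[0,1]$ and $\delta\in(0,1)$, one can construct in time $\mathrm{poly}(n,1/\delta)$ a $k$-player game $G'$ that uses only these three outcomes and satisfies*
$$\operatorname{gap}_G(x)\le C\operatorname{gap}_{G'}(x')+\delta\qquad\text{for every profile }x'.$$

**Theorem 2 (Dichotomy).** *Fix $k\ge2$ and a bounded set $\Omega\subset\mathbb Q^k$.*

1. *If $\Omega$ contains a competitive triangle, then $\mathrm{NASH}(\Omega)$ is PPAD-complete. Under ETH for PPAD, some constant accuracy requires time $n^{\log^{1-o(1)}n}$, where $n$ bounds the number of actions.*
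2. *Otherwise, $\mathrm{NASH}(\Omega)$ is solvable in polynomial time for $k\le3$, and exactly so for $k=2$. For general $k$, it is polynomially equivalent to solving two-team zero-sum games for the team splits given by the signs of $v-u$, over conflicting pairs $u,v\in\Omega$.*

The time bound in part 1 nearly matches the $n^{O(\log n)}$ algorithm of [20].

**Theorem 3 (Player-specific ambiguity).** *Fix the two balls, under Assumptions 1 and 2, and consider computing an $\varepsilon$-equilibrium.*

1. *If either ball is not a contamination set, the problem is PPAD-hard, even for coin games.*
2. *If they are contamination sets of different levels, it is polynomial-time when $r\equiv0$, and PPAD-hard when rewards are allowed.*
3. *If they are contamination sets of the same level, it is polynomial-time.*

Part 1 includes a robust defender facing an attacker who trusts the nominal model. Coin games have linear-mixture kernels of dimension two, with features $(p,1-p)$, so low feature dimension does not remove the hardness.

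**Theorem 4 (The attainable accuracy).** *There is an absolute constant $c_0>0$ such that the following hold whenever $\lambda_i(1)\ge\frac12$, $\kappa_i\le\frac14$ and $\kappa>0$.*

1. *In every one-stage contest, the nominal minimax strategies form a $2\kappa$-equilibrium.*
2. *Under ETH for PPAD, finding a $c_0\kappa$-equilibrium of an $n\times n$ coin game takes time $n^{\log^{1-o(1)}n}$.*
3. *Suppose an online learner chooses both actions and observes the nominal next state. To find a $c_0\kappa$-equilibrium of every $n\times n$ coin game with probability $2/3$, it needs $n^{2-o(1)}$ episodes.*

The balls are fixed as $n$ grows. By comparison, a shared-payoff coin game is a zero-sum matrix game whose entries can each be identified from logarithmically many episodes. The algorithm of [21] therefore learns it from $\widetilde O(n/\varepsilon^2)$ episodes.

### 4.3 Proof Sketch

The gap is the sum of the best-response payoffs minus the sum of the actual payoffs. In a lottery lift, a deviating player can restore the intended lottery by drawing a uniform seed, so best-response payoffs cannot fall. Seeds do not affect the weighted sum of actual payoffs, so the weighted gap cannot fall either.

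In the betting lift, biased seeds can raise welfare. The increase is at most $\Lambda/M$, and for small biases it is also at most a small multiple of the bias. Bets pay a fixed multiple of the bias, which outweighs the increase in both regimes. Together the two lifts prove Theorem 1.

For the converse, a game with no unanimous best outcome has two conflicting maximal outcomes. Any outcome off their line would complete a competitive triangle. Finally, $\lambda_i$ is convex, and it is linear only for contamination.

## 5 Examples

| Outcomes | Complexity |
|---|---|
| Win, draw and loss scored 2, 1, 0 | polynomial |
| Win, draw and loss scored 3, 1, 0 | PPAD-complete |
| $(1,0),(0,1),(1,1)$ | polynomial |
| $(1,0),(0,1),(0,0)$ | PPAD-complete |
| A transfer $y$, valued as $U_1(y)$ and $U_2(-y)$ with $U_i$ strictly increasing | polynomial if the two values are affinely related; otherwise PPAD-complete |

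*Table 2: Instances of Theorem 2.*

For small radius $\sigma$, the premium $\kappa_i$ is $\sigma/(2-2\sigma)$ for total variation, $\sqrt\sigma/2$ for $\chi^2$, and $(1+o(1))\sqrt{\sigma/2}$ for KL. The threshold in Theorem 4 is thus of order $\sigma$ for total variation and $\sqrt\sigma$ for the other two.

## 6 Conclusion

Whether a set of outcomes permits efficient equilibrium computation for two or three players can be read off from its triples. For robust zero-sum games, giving each player its own divergence ball restores the full difficulty of general-sum games, except under contamination. These are worst-case results for growing action sets. They do not apply to correlated equilibria, and the two-team case with four or more players is only reduced to the general two-team problem.

## A Appendix Overview

Appendix B analyzes the lifts and proves Theorem 1 without using any cited result. Appendix C proves Theorem 2, and Appendix D proves Theorems 3 and 4.

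Two elementary facts are used throughout. Fixed positive affine rescalings of the players' payoffs change the gap by at most a constant factor. Changing every payoff of a two-player game by at most $\eta$ changes the gap by at most $4\eta$.

## B The Reductions

### B.1 Lottery Lifts

**Lemma 5.** *Let $\omega\in\mathbb R^k$ have positive coordinates. Suppose that for each $a$, the number $\langle\omega,o(a,j)\rangle$ does not depend on $j$. Then the lottery lift satisfies*
$$\operatorname{gap}_G(x)\le\frac{\max_i\omega_i}{\min_i\omega_i}\operatorname{gap}_{G'}(x').$$

*Proof.* Let $b_i$ and $b_i'$ be player $i$'s best-response payoffs against $x$ and $x'$. If player $i$ plays $a_i$ with a uniform seed, the sum of the seeds is uniform whatever the others do. This deviation earns $g_i(a_i,x_{-i})$, so $b_i'\ge b_i$.

For every choice of seeds, the weighted welfare equals $\langle\omega,g(a)\rangle$. Hence $\langle\omega,g'(x')\rangle=\langle\omega,g(x)\rangle$, and
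$$\sum_i\omega_i\big(b_i-g_i(x)\big)\le\sum_i\omega_i\big(b_i'-g_i'(x')\big).$$
All summands are nonnegative, which gives the claim. ∎

If a vector $d$ has both a positive and a negative coordinate, some positive $\omega$ is orthogonal to it. Fix one such $\omega$ and write $\chi(d)=\max_i\omega_i/\min_i\omega_i$.

### B.2 Triangles with Two Conflicts

Let $u,v,w$ be non-collinear, with $u$ in conflict with both $v$ and $w$. Put $d=v-u$ and $e=w-u$. Choose an integer $J\ge1$ such that $f=d-e/J$ still has coordinates of both signs.

Since $d$ and $e$ are linearly independent, so are their projections onto some two coordinates. Call these players 1 and 2. The projection of $\operatorname{conv}\{u,v,u+e/J\}$ then contains a rational square $z_0+[0,\ell]^2$ with $\ell>0$.

**Lemma 6.** *For this triple, Theorem 1 holds with $C=\chi(d)\chi(e)\chi(f)/\ell$. Each player of $G'$ has $O(n/\delta^3)$ actions, and each entry of $G'$ is determined by one entry of $G$.*

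*Proof.* The Lipschitz map
$$Z(s,t)=(1-s)(u+td)+s(u+te/J)$$
sends $[0,1]^2$ onto $\operatorname{conv}\{u,v,u+e/J\}$. Fix an integer $m$. For each entry $g(a,b)$, search over $s,t\in\{0,\frac1m,\dots,1\}$ for a point $Z(s,t)$ whose first two coordinates are within $C_1/m$ of $z_0+\ell g(a,b)$. The constant $C_1$ depends only on the triple, and Assumption 1 makes the search polynomial.

These points define a game $G_0$, in which players other than 1 and 2 have one action. It satisfies
$$\ell\operatorname{gap}_G\le\operatorname{gap}_{G_0}+4C_1/m.$$

Now apply Lemma 5 three times. An entry that is not being split is treated as a constant lottery.

1. Split each $Z(s,t)$ into $u+td$ and $u+te/J$, using $m$ seeds. These points differ by $tf$, so one weight vector orthogonal to $f$ serves all entries.
2. Split each $u+td$ into $u$ and $v$, using $m$ seeds and weights orthogonal to $d$.
3. Split each $u+te/J$ into $u$ and $w$, using $mJ$ seeds and weights orthogonal to $e$.

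The resulting game uses only $u,v,w$ and has at most $nm^3J$ actions per player. Take $m=\lceil4C_1/(\ell\delta)\rceil$. ∎

### B.3 Betting Lifts

**Lemma 7.** *The betting lift of Section 3.3 satisfies $\operatorname{gap}_G(x)\le\operatorname{gap}_{G'}(x')$.*

*Proof.* When $r=c$ and $W_{ab}=1$, we have $F_{ab}=B=B'=0$. So at every entry of $G'$ the payoffs are
$$\big(t-\alpha W_{ab}\mathbf 1\{r=c\},\ -t-\beta W_{ab}\mathbf 1\{r=c\}\big),\qquad t=F_{ab}+(B-B')/8. \tag{3}$$

Let $p_l(a)$ be the probability that the row player chooses action $a$ and seed $l$. Define $q_l(b)$ likewise. The decoded strategies are $x_1=\sum_lp_l$ and $x_2=\sum_lq_l$. Put
$$\tilde p_l=p_l-x_1/M,\qquad\tilde q_l=q_l-x_2/M,\qquad D_2=\sum_l\max_{\tau\in\mathcal T}\langle\tau,\tilde q_l\rangle.$$
Define $D_1$ symmetrically from the $\tilde p_l$ and the column player's tests, and let $D=D_1+D_2$. Every summand is nonnegative because $0$ is a test.

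*Best responses.* By (2), $B$ has mean zero over a uniform opposing seed $c$. Likewise $B'$ has mean zero over a uniform $r$. Write $S=\sum_lT_l(b)$. The mean of $B$ over a uniform own seed $r$ is
$$\frac1M\sum_{r\ne c}\Big(T_c(b)-\frac{S-T_r(b)}{M-1}\Big)=\frac{M-2}{M-1}\Big(T_c(b)-\frac SM\Big).$$
So a row player who uses action $a$, tests $T$ and a uniform seed earns exactly
$$g_1(a,x_2)+\frac{M-2}{8(M-1)}\sum_l\langle T_l,\tilde q_l\rangle.$$
Maximizing over $a$ and $T$ shows that the row player's best-response payoff in $G'$ exceeds that in $G$ by at least $D_2/16$. For the column player the excess is at least $D_1/16$.

*Welfare.* By (3), the payoffs in $G'$ sum to $-\Lambda\sum_lp_l^\top Wq_l$. Since $\sum_l\tilde p_l=0$ and $\sum_l\tilde q_l=0$,
$$\sum_lp_l^\top Wq_l=\frac{x_1^\top Wx_2}{M}+\Delta,\qquad\Delta=\sum_l\tilde p_l^\top W\tilde q_l. \tag{4}$$
The payoffs in $G$ sum to $-\Lambda x_1^\top Wx_2/M$. Therefore
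$$\operatorname{gap}_{G'}(x')\ge\operatorname{gap}_G(x)+D/16+\Lambda\Delta. \tag{5}$$
It remains to show that $D/16+\Lambda\Delta\ge0$.

*Large bias.* The left side of (4) is nonnegative, so $\Delta\ge-1/M$. This settles the case $D\ge16\Lambda/M$.

*Small bias.* Suppose $D<16\Lambda/M$. The constant $1$ is a test, so
$$\|\tilde p_l\|_1\le\langle1,p_l\rangle+\frac1M=\langle1,\tilde p_l\rangle+\frac2M\le D_1+\frac2M\le\frac{16\Lambda+2}M.$$
The rows of $W$ and their negatives are tests, so $\sum_l\|W\tilde q_l\|_\infty\le D_2$. By the choice of $M$,
$$\Lambda|\Delta|\le\Lambda\sum_l\|\tilde p_l\|_1\|W\tilde q_l\|_\infty\le\frac{\Lambda(16\Lambda+2)}M D_2\le\frac D{16}.\qquad∎$$

### B.4 Proof of Theorem 1

A competitive triangle has no greatest element under domination. So it has two distinct maximal elements $u$ and $v$, and these conflict. If the third point $w$ conflicts with either one, Lemma 6 applies after renaming.

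Otherwise, maximality forces $w\le u$ and $w\le v$. Choose players 1 and 2 with $u_1>v_1$ and $u_2<v_2$, and give every other player a single action. Since $w_1\le v_1$ and $w_2\le u_2$, rescaling gives (1).

The points $u/2,v/2,w/M$ are non-collinear because $\Lambda\ne0$. The point $u/2$ conflicts with both others because $\beta/M<\frac12$. Apply Lemma 6 to this triple, obtaining a game with $N=O(n/\delta^3)$ actions per player.

Next apply Lemma 7. The new game has at most $NM(2N+3)^M$ actions per player, which is polynomial because $M$ is fixed. Each of its outcomes is either $w$ or
$$(t,-t)=\tfrac{1+t}2\,u+\tfrac{1-t}2\,v,$$
where $t$ is a multiple of $1/(8(M-1))$. A final use of Lemma 5, with $16(M-1)$ seeds and $\omega=(1,1)$, leaves only $u,v,w$. Composing the three inequalities and undoing the rescaling proves the theorem. ∎

## C Proof of the Dichotomy

*Part 1.* Membership in PPAD is (R1). For hardness, apply Theorem 1 with $\delta=1/(2n)$. A $1/(2Cn)$-equilibrium of $G'$ decodes to a $1/n$-equilibrium of $G$.

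For the time bound, take $\delta=\varepsilon_0/2$. An $\varepsilon_0/(2C)$-equilibrium of $G'$ decodes to an $\varepsilon_0$-equilibrium of $G$. The bound in (R2) is preserved by a polynomial increase in $n$.

*Part 2.* Consider the finitely many outcomes of the input game. If one dominates all others, a joint action producing it is a pure equilibrium.

Otherwise there are two conflicting maximal outcomes $u$ and $v$. Any other outcome $w$ dominates neither of them. If $w$ were off their line, $\{u,v,w\}$ would be a competitive triangle. So all outcomes lie on that line.

Replace $u$ and $v$ by the two extreme outcomes on the line, which still conflict. Then
$$g(a)=u+\tau(a)(v-u),\qquad\tau(a)\in[0,1].$$
Players with $v_i>u_i$ maximize $\tau$, and players with $v_i<u_i$ minimize it. The others are indifferent and may play any fixed action. This is a two-team zero-sum game. For $k=2$, a linear program solves it exactly. For $k=3$, one team has a single member, and (R4) applies.

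Conversely, take conflicting $u,v\in\Omega$ and any two-team game $\tau$ with the corresponding teams and values in $[0,1]$. Round $\tau$ to multiples of $1/m$, and form the game with outcomes $(1-\tau)u+\tau v$. Lemma 5 turns it into a game with outcomes $u$ and $v$. The loss in accuracy is a constant factor plus $O(1/m)$, which proves the equivalence. ∎

## D Robust Specializations

### D.1 Balls with Zero Risk Premium

**Lemma 8.** *For each ball, $\lambda$ is convex and $\lambda(0)=0$. Its risk premium lies in $[0,\frac12]$, and equals zero if and only if the ball is a contamination set.*

*Proof.* The divergence is jointly convex, and the relation $Q\ll P$ is preserved by mixing. So the feasible pairs $(p,q)$ form a convex set, and its lower boundary $\lambda$ is convex. Also $0\le\lambda(p)\le p$. Thus $0\le\lambda(\frac12)\le\lambda(1)/2$.

A convex function that meets its chord at an interior point equals the chord. So the premium vanishes exactly when $\lambda(p)=(1-\rho)p$ for all $p$, where $\rho=1-\lambda(1)$. Contamination sets have this form.

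Conversely, suppose $\lambda(p)=(1-\rho)p$. By data processing, each $Q\in\mathcal U(P)$ satisfies $Q(s)\ge\lambda(P(s))$ at every state $s$. So the ball lies inside the contamination set of level $\rho$. If $\rho=0$ we are done. This is always the case when leaving the support is forbidden.

Otherwise, the contamination set is the convex hull of the laws $Q_s=(1-\rho)P+\rho\delta_s$. Outside $s$, the law $Q_s$ is proportional to $P$. Hence, with $p=1-P(s)$,
$$D_\phi(Q_s\|P)=D_\phi\big(\mathrm{Ber}((1-\rho)p)\,\|\,\mathrm{Ber}(p)\big)\le\sigma.$$
The ball is convex, so it contains the whole contamination set. ∎

### D.2 Proof of Theorem 3

*Hard cases.* Divide player $i$'s payoff by $\lambda_i(1)$. The outcomes of a coin game become
$$u=(1,0),\qquad v=(0,1),\qquad w=\big(\tfrac12-\kappa_1,\ \tfrac12-\kappa_2\big). \tag{6}$$
Every game with these outcomes arises from a coin game. If one ball is not a contamination set, Lemma 8 gives $\kappa>0$, so (6) is a competitive triangle. Theorem 1 and (R1) prove part 1.

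Now let the balls be contamination sets of levels $\rho_1\ne\rho_2$. Both levels are below $1$ by Assumption 2. Use one stage with deterministic nominal transitions, and let the reward and terminal payoff be $(0,0)$, $(1,0)$ or $(0,1)$. Up to a shift, the outcomes are
$$(0,0),\qquad(1,-1),\qquad\big(1-\rho_1,\ -(1-\rho_2)\big).$$
They are non-collinear, and the first conflicts with both others. Theorem 1 and (R1) again give hardness.

*Easy cases.* Under contamination,
$$\min_Q\mathbb E_QV=(1-\rho)\mathbb E_PV+\rho\min V,$$
and similarly for the maximum. If the levels equal $\rho$, let $V^{\pi,\nu}$ be the nominal value with discount factor $1-\rho$. If they differ and $r\equiv0$, let it be the undiscounted nominal value.

Fix a policy pair. By backward induction, player $i$'s robust stage matrix is $a_{i,h}$ times the nominal stage matrix, plus a constant independent of the state and actions. Here $a_{i,h}=1$ in the first case, and $a_{i,h}=(1-\rho_i)^{H+1-h}$ in the second.

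Solve the nominal zero-sum game backward by linear programming, rounding each state value within $\delta$. Let $(\pi,\nu)$ be the computed stage saddle points. The rounded values are within $H\delta$ of $V^{\pi,\nu}$. So each decision rule is within $2H\delta$ of a best response in the nominal stage matrix built from $V^{\pi,\nu}$. The same holds in the robust stage matrices, because $0<a_{i,h}\le1$.

Robust expectations are monotone and commute with adding constants. A second backward induction therefore bounds each player's total gain from deviating by $2H^2\delta$. Take $\delta=\varepsilon/(4H^2)$. ∎

### D.3 Proof of Theorem 4

*Part 1.* The function $p-\lambda_i(p)/\lambda_i(1)$ is concave, vanishes at $0$ and $1$, and equals $\kappa_i$ at $\frac12$. It therefore takes values in $[0,2\kappa_i]$. At a nominal saddle point, player $i$ can thus gain at most $2\kappa_i\lambda_i(1)\le2\kappa_i$.

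*An explicit constant.* Apply Lemma 6 to (6) with $J=2$. The three directions are
$$d=(-1,1),\qquad e=\big(-\tfrac12-\kappa_1,\ \tfrac12-\kappa_2\big),\qquad f=\big(-\tfrac34+\tfrac{\kappa_1}2,\ \tfrac34+\tfrac{\kappa_2}2\big).$$
Since $\kappa_i\le\frac14$, we have $\chi(d)=1$, $\chi(e)\le3$ and $\chi(f)\le7/5$.

The triangle $\operatorname{conv}\{u,v,u+e/2\}$ has area $\kappa/4$ and perimeter at most $3\sqrt2$. Its inradius is therefore at least $\kappa/(6\sqrt2)$, so any rational $\ell<\kappa/6$ is admissible. We may thus take $C\le26/\kappa$. Undoing the division by $\lambda_i(1)\ge\frac12$ costs a factor of at most two.

First round the payoffs of $G$ to a fixed grid, with error at most $\varepsilon_0/16$. Then apply the construction with $\delta=\varepsilon_0/4$. It is now a fixed finite lookup table. The resulting coin game $G'$ has $O(n)$ actions per player and satisfies
$$\operatorname{gap}_G(x)\le\frac{52}\kappa\operatorname{gap}_{G'}(x')+\frac{\varepsilon_0}2.$$

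*Parts 2 and 3.* Set $c_0=\varepsilon_0/104$. A $c_0\kappa$-equilibrium of $G'$ decodes to an $\varepsilon_0$-equilibrium of $G$. Part 2 now follows from (R2).

For part 3, two parties holding the payoff matrices of $G$ simulate the learner using shared randomness. Each episode depends on one rounded entry of $G$, which they exchange using $O(1)$ bits. A learner using $K$ episodes therefore gives a protocol using $O(K)$ bits. By (R3), $K\ge n^{2-o(1)}$. ∎

## E Future Directions

The betting lift increases the number of actions by a large polynomial. The near-quadratic episode bound is therefore not established when both players value a fair coin at zero, and a lift of nearly linear size would settle that case. It also remains to classify ambiguity sets centered at opponent-averaged transitions, where payoffs are no longer bilinear in the mixed strategies.
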